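\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Asymptotic Expansion for the Bias of
Empirical Tail Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Tail Value-at-Risk (TVaR) understates risk on average. For a
sample of size $n$ and a probability level $p$, its bias is
$-p/(2nf(\xi_p))+o(n^{-1})$, where $f(\xi_p)$ is the density at the
$p$-quantile. Gribkova, Su and Wang (2026) proved this with only a first moment
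in the right tail and a moment of arbitrarily small order in the left tail. We
give a short, self-contained proof of their theorem. A symmetry argument
expresses the bias as the expectation of a fixed function of a beta-distributed
level. One product formula, for the negative moments of that level, then yields
both the leading term and the error estimate. No limit theorem, concentration
inequality or moment bound for order statistics is used. The proof requires the
quantile function to be differentiable only at $p$, and it also lowers the
constant in the companion upper bound for the bias.

\medskip\noindent
\textbf{Keywords}: Expected shortfall, finite-sample bias, beta distribution,
negative moments, Voronovskaya formula
\end{abstract}

\section{Introduction}
\label{sec:intro}

Insurers and banks use Tail Value-at-Risk (TVaR), also called expected
shortfall, to set capital against large losses. Since it is computed from a
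finite sample, a systematic estimation error passes directly into the capital
figure. Let $X$ be a loss with distribution function $F$ and quantile function
$F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Let $\widehat F_n$ be the empirical
distribution function of independent copies $X_1,\dots,X_n$ of $X$. For a fixed
$p\in(0,1)$, the TVaR and its empirical estimator are
\[
T_p=\frac1{1-p}\int_p^1F^{-1}(u)\,\rd u,
\qquad
\widehat T_{n,p}=\frac1{1-p}\int_p^1\widehat F_n^{-1}(u)\,\rd u .
\]
We write $\xi_p=F^{-1}(p)$ and study the bias $B_n=\E(\widehat T_{n,p})-T_p$.

It has long been known that $B_n\le0$, and \citet{kh2007} examined bootstrap
corrections. For the average of the $n(1-p)$ largest observations from a
continuous distribution, \citet{krs2009} obtained the first-order term of the
bias in closed form; see also \citet{tusz2007} for an approach through
stochastic optimization. \citet{rs2010} found best possible bounds for the bias
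over several classes of distributions. More recently, \citet{gwz2025} stated
the expansion
\begin{equation}
\label{eq:target}
B_n=-\frac{p}{2nf(\xi_p)}+o(n^{-1}),
\end{equation}
and \citet[Theorem~3.1]{gsw2026} proved it for a density $f$ that is continuous
and positive near $\xi_p$. Their theorem allows $np$ to be fractional, the
right tail to have infinite variance, and the left tail to have infinite mean.

The goal of this paper is to prove that theorem, in the same generality, by an
elementary argument of about one page. We claim no novelty for
\eqref{eq:target} itself. The argument also weakens the smoothness assumption
and improves the upper bound in Theorem~3.2 of \citet{gsw2026}.

Section~\ref{sec:comment} explains the simplification and credits its
ingredients. Section~\ref{sec:main} states the results,
Section~\ref{sec:examples} illustrates them in two solvable models, and
Section~\ref{sec:concl} concludes. Complete proofs are in
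Appendix~\ref{app:proofs}.

\section{A commentary on the method of proof}
\label{sec:comment}

\citet{gsw2026} write $\widehat T_{n,p}-T_p$ as a centered winsorized mean minus
a remainder, which is a sum over a random number of order statistics. They
extract the leading term by expanding this sum in uniform spacings. Their error
estimates use Hoeffding's inequality, an exponential bound for uniform order
statistics, and the moment inequality of \citet{g1995}.

Two choices remove all of these steps. First, we take the expectation before
making any approximation. By symmetry, it suffices to follow one observation
and ask whether it exceeds a threshold set by the other $n-1$. That threshold
is independent of the observation, so the right tail is integrated out exactly.
Second, we expand in powers of $1/p-1/u$ instead of $u-p$. A high even power of
this quantity is negligible near $u=p$, yet it dominates the integrated
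quantile function away from $p$, including its singularity at $u=0$. Its
expectation comes from the same product formula as the leading term. Hence no
probability of a rare event has to be estimated.

The ingredients are classical. The symmetry identity is a probabilistic form of
the relation between binomial tails and the beta laws of uniform order
statistics \citep[e.g.,][]{dn2003}. Averaging against a
$\mathrm{Beta}(np,n-np)$ law is the beta operator of \citet{m1970} and
\citet{l1972}. Bounding a Taylor remainder by test functions is the method of
\citet{v1932} and \citet{k1960}. Approximation theory was applied to the bias
of $L$-statistics by \citet{ar1999}. Our contribution is to combine these
ideas with test functions suited to the present moment conditions.

The comparison above is with the proof of \citet{gsw2026}, the only one we know
under these conditions. Our description of \citet{krs2009} and \citet{rs2010}
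rests on their abstracts. We have not compared our argument with their proofs,
and we claim no priority for the identity in Lemma~\ref{lem:identity}.

\section{Main results}
\label{sec:main}

We work under the two conditions of \citet{gsw2026}:
\begin{align}
&\int_p^1F^{-1}(u)\,\rd u<\infty, \tag{C$_1$}\label{c1}\\
&\E\big(|X|^{\varepsilon}\,\one_{\{X\le\xi_p\}}\big)<\infty
\quad\text{for some }\varepsilon>0. \tag{C$_2$}\label{c2}
\end{align}
The loss distribution will enter only through the function
\[
G(u)=\int_p^u\big(F^{-1}(v)-\xi_p\big)\,\rd v,\qquad u\in(0,1],
\]
which is non-negative, and finite under \eqref{c1}. The sample size will enter
only through a random level $V_n$, defined as follows. Take $n$ so large that
$1\le np\le n-1$. Let $K_n$ be the random rounding of $np$, that is,
$K_n\in\{\lfloor np\rfloor,\lceil np\rceil\}$ and $\E(K_n)=np$. Given $K_n=k$,
let $V_n$ have the $\mathrm{Beta}(k,n-k)$ distribution.

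\begin{lemma}
\label{lem:identity}
Under \eqref{c1}, the following identity holds in $[-\infty,0]$:
\begin{equation}
\label{eq:identity}
B_n=-\frac{\E\,G(V_n)}{1-p}.
\end{equation}
\end{lemma}

We measure the displacement of $V_n$ from $p$ by the function
\[
w(u)=p-\frac{p^2}{u}=\frac pu\,(u-p),
\]
which satisfies $w(p)=0$ and $w'(p)=1$.

\begin{lemma}
\label{lem:moments}
For every fixed integer $m\ge3$, as $n\to\infty$,
\begin{equation}
\label{eq:moments}
\E\big[w(V_n)^2\big]=\frac{p(1-p)}n+O(n^{-2}),
\qquad
\E\big[w(V_n)^m\big]=O(n^{-2}).
\end{equation}
\end{lemma}

Comparing $G$ with a multiple of $w^2$ gives the main theorem.

\begin{theorem}
\label{thm:main}
Let \eqref{c1} and \eqref{c2} hold, and let $F^{-1}$ have a finite derivative
$a$ at the point $p$. Then $B_n$ is finite for all large $n$, and
\begin{equation}
\label{eq:main}
B_n=-\frac{ap}{2n}+o(n^{-1}).
\end{equation}
In particular, \eqref{eq:target} holds under \eqref{c1} and \eqref{c2} whenever
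$X$ has a density $f$ that is continuous near $\xi_p$ and $f(\xi_p)>0$.
\end{theorem}

\begin{remark}
Expansion \eqref{eq:main} does not require a density. The value $a=0$ is
allowed, and $F^{-1}$ may have jumps arbitrarily close to $p$.
\end{remark}

Comparing $G$ with a multiple of $|w|^{1+\gamma}$ instead gives the upper bound.

\begin{theorem}
\label{thm:bound}
Let \eqref{c1} and \eqref{c2} hold. Suppose that
$|F^{-1}(u)-\xi_p|\le c_\gamma|u-p|^\gamma$ for all $u$ near $p$, where
$\gamma\in(0,1]$ and $c_\gamma>0$. Then, for every $C>c_\gamma/(1+\gamma)$ and
all sufficiently large $n$,
\begin{equation}
\label{eq:bound}
0\le-B_n\le
\frac{C\,p^{(1+\gamma)/2}}{n^{(1+\gamma)/2}\,(1-p)^{(1-\gamma)/2}}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~3.2 of \citet{gsw2026} gives \eqref{eq:bound} for $C>c_\gamma$. In the
Lipschitz case $\gamma=1$, Theorem~\ref{thm:bound} therefore halves the
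threshold for $C$. The uniform model below shows that it cannot be lowered
further in that case.
\end{remark}

\section{Closed-form illustrations}
\label{sec:examples}

Let $np$ be an integer, so that $V_n\sim\mathrm{Beta}(np,n-np)$. For a uniform
loss on $(0,1)$ we have $a=c_1=1$ and $G(u)=(u-p)^2/2$.
Lemma~\ref{lem:identity} gives
\[
B_n=-\frac{\operatorname{Var}(V_n)}{2(1-p)}=-\frac{p}{2(n+1)}.
\]

For a model with mean $-\infty$, take $F^{-1}(u)=-u^{-2}$, which satisfies
\eqref{c2} exactly when $\varepsilon<1/2$. Here $a=2p^{-3}$ and
$G(u)=1/u-1/p+(u-p)/p^2$. For $np\ge2$ we have $\E(V_n)=p$ and
$\E(1/V_n)=(n-1)/(np-1)$, so
\[
B_n=-\frac1{p(np-1)}=-\frac1{np^2}+O(n^{-2}).
\]
Both exact values agree with \eqref{eq:main}.

\section{Conclusions}
\label{sec:concl}

Up to the factor $-1/(1-p)$, the bias of empirical TVaR is the average of the
centered integrated quantile function $G$ over a random level close to $p$. The
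leading term combines the curvature $1/f(\xi_p)$ of $G$ with the asymptotic
variance $p(1-p)/n$ of that level. The two tail conditions serve only to bound
$G$ by a power of $1/u$, and the negative moments of a beta law then complete
the proof.

\appendix
\section{Technical proofs}
\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:identity}]
Shifting $X$ changes neither $B_n$ nor $G$, so assume $\xi_p=0$. Write
$X_i=F^{-1}(U_i)$ with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. For
$1\le k\le n-1$, put
\[
S_k=\int_{k/n}^1\widehat F_n^{-1}(u)\,\rd u
=\frac1n\sum_{i=1}^nF^{-1}(U_i)\,\one_{\{\operatorname{rank}(U_i)>k\}},
\]
where ranks are counted from the smallest. The rank of $U_n$ exceeds $k$
exactly when $U_n$ exceeds $U_{k:n-1}$, the $k$-th smallest of
$U_1,\dots,U_{n-1}$. The latter variable is independent of $U_n$ and has the
$\mathrm{Beta}(k,n-k)$ law. By symmetry and Fubini's theorem,
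\[
\E(S_k)=\E\big[F^{-1}(U_n)\,\one_{\{U_n>U_{k:n-1}\}}\big]
=\E\int_{U_{k:n-1}}^1F^{-1}(u)\,\rd u
=(1-p)T_p-\E\,G(U_{k:n-1}).
\]
These steps are valid in $[-\infty,\infty)$ because \eqref{c1} makes the
positive part of $F^{-1}$ integrable. Since
$t\mapsto\int_t^1\widehat F_n^{-1}(u)\,\rd u$ is affine between consecutive
multiples of $1/n$, we have
$(1-p)\widehat T_{n,p}=\sum_k\mathbf P(K_n=k)\,S_k$, summed over the one or two
values of $K_n$. Taking expectations gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:moments}]
Fix an integer $j\ge0$ and take $n$ with $\lfloor np\rfloor>j$. The beta
integral and the bound $|K_n-np|<1$ give
\[
\E\big[(p/V_n)^j\,\big|\,K_n\big]
=\prod_{i=1}^j\frac{p(n-i)}{K_n-i}
=1+\sum_{i=1}^j\frac{np-K_n+i(1-p)}{np}+O(n^{-2}),
\]
uniformly over the values of $K_n$. Since $\E(K_n)=np$,
\[
\E\big[(p/V_n)^j\big]=1+\frac{p(1-p)}{2n}\cdot\frac{j(j+1)}{p^2}+O(n^{-2}).
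\]
Here $j(j+1)/p^2$ is the second derivative of $(p/u)^j$ at $u=p$. By linearity,
every function $h(u)$ that is a polynomial in $1/u$ satisfies
\[
\E\,h(V_n)=h(p)+\frac{p(1-p)}{2n}\,h''(p)+O(n^{-2}).
\]
Apply this to $h=w^2$, for which $h(p)=0$ and $h''(p)=2$, and to $h=w^m$, for
which $h(p)=h''(p)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{c2}, $M=\int_0^p(\xi_p-F^{-1}(v))^\varepsilon\,\rd v$ is finite. For
$u\le p$, monotonicity of $F^{-1}$ gives
$u\,(\xi_p-F^{-1}(u))^\varepsilon\le M$, and hence
\[
G(u)\le\xi_p-F^{-1}(u)\le(M/u)^{1/\varepsilon}.
\]
For $u\ge p$, we have $G(u)\le G(1)<\infty$ by \eqref{c1}. Fix an even integer
$m\ge\max(4,1/\varepsilon)$. Then $u^mG(u)$ and $u^mw(u)^2$ are bounded on
$(0,1)$, while $u^mw(u)^m=p^m(u-p)^m$. Therefore
\begin{equation}
\label{eq:away}
G/w^m\ \text{ and }\ w^2/w^m\ \text{ are bounded outside every neighborhood
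of }p.
\end{equation}

As $u\to p$, differentiability of $F^{-1}$ at $p$ gives
$G(u)=(a/2+o(1))(u-p)^2=(a/2+o(1))\,w(u)^2$. Thus, for every $\eta>0$, there is
a constant $A_\eta$ such that
\[
\Big|G(u)-\frac a2\,w(u)^2\Big|\le\eta\,w(u)^2+A_\eta\,w(u)^m,
\qquad 0<u<1.
\]
Indeed, the first term on the right suffices near $p$, and the second suffices
elsewhere by \eqref{eq:away}. Put $u=V_n$ and take expectations. By
Lemma~\ref{lem:moments}, $\E\,G(V_n)$ is finite for large $n$ and
\[
\limsup_{n\to\infty}\Big|n\,\E\,G(V_n)-\frac a2\,p(1-p)\Big|\le\eta\,p(1-p).
\]
Letting $\eta\downarrow0$ and using Lemma~\ref{lem:identity} proves
\eqref{eq:main}.

Finally, under the density assumption, $F$ is continuously differentiable and
strictly increasing near $\xi_p$, with $F(\xi_p)=p$. So $F^{-1}$ is
differentiable at $p$ with $a=1/f(\xi_p)$, and \eqref{eq:main} becomes
\eqref{eq:target}.
\end{proof}

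\begin{proof}[\bf Proof of Theorem~\ref{thm:bound}]
Choose $C'$ with $c_\gamma/(1+\gamma)<C'<C$. Integrating the H\"older bound and
using $w(u)/(u-p)\to1$ shows that $G\le C'|w|^{1+\gamma}$ near $p$. Statement
\eqref{eq:away} used only \eqref{c1} and \eqref{c2}, so
$G\le C'|w|^{1+\gamma}+A\,w^m$ on $(0,1)$ for some constant $A$. Since
$1+\gamma\le2$, Jensen's inequality and Lemma~\ref{lem:moments} yield
\[
\E\,G(V_n)\le C'\Big(\E\big[w(V_n)^2\big]\Big)^{(1+\gamma)/2}+O(n^{-2})
=\big(C'+o(1)\big)\Big(\frac{p(1-p)}n\Big)^{(1+\gamma)/2}.
\]
Dividing by $1-p$ and applying Lemma~\ref{lem:identity} gives \eqref{eq:bound}
for all large $n$.
\end{proof}

\end{document}
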